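# Cube-Root Coresets for Mean Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Thinned mean-field Langevin dynamics lets each of $N$ particles interact with a coreset of only $M$ points. Chen et al. (2026a) showed that kernel thinning with $M\approx N^{1/2}$ retains the $1/N$ relative entropy error of the full particle system. We determine how small $M$ can be, up to logarithmic factors. Under their assumptions, every unbiased thinning rule has worst-case error at least of order $M^{-2}$, whatever the step size, so their method needs $N^{1/2}$ points. Deliberately biased coresets do better. We give a rule with error $M^{-3}$, which shrinks the coreset to $N^{1/3}$ points and lowers the cost per iteration from $N^{3/2}$ to $N^{4/3}$. This coreset size is optimal: a five-dimensional example forces error $M^{-3}$ on every rule, even one that knows the target and chooses locations and weights freely for each particle. For losses with a bounded fourth derivative, the two thresholds become $N^{1/4}$ and $N^{1/6}$.

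## 1. Introduction

Training a wide two-layer network, quantizing a distribution and computing a predictively-oriented posterior can all be posed as finding the minimizer $\pi$ of

$$
\mathscr F(\mu)=F_0(\mu)+\tfrac{\zeta}{2}\,\mathbb E_\mu\|x\|^2-\sigma\,\mathrm{Ent}(\mu),\qquad \mu\in\mathcal P_2(\mathbb R^d),
\tag{1}
$$

where $F_0$ is convex and $\sigma,\zeta>0$. Mean-field Langevin dynamics (MFLD) approximates $\pi$ with $N$ interacting particles, at a cost of order $N^2$ per iteration. Its accuracy is measured by

$$
\mathcal K_T:=\frac1N\,\mathrm{KL}\big(\mu_T^{(N)}\,\|\,\pi^{\otimes N}\big),
$$

where $\mu_T^{(N)}$ is the joint law of the particles after $T$ steps. For small step sizes and large $T$, this error is $O(1/N)$ (Nitanda et al., 2025).

Chen et al. (2026a) proposed KT-MFLD, which computes the drift from a kernel thinning coreset of size $M=\lceil\sqrt N\rceil$. It costs $O(N^{3/2})$ per iteration and has error $O(N^{-1}\log^3N)$. Their analysis suggests that the square root cannot be improved. It charges the squared integration error of the coreset, which is about $M^{-2}$, and no thinning algorithm has a smaller worst-case integration error (Phillips and Tai, 2020; Carrell et al., 2025). This reasoning does not give a lower bound for the dynamics, however, because errors made at different iterations can cancel.

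We find the error that is unavoidable. The table gives the worst-case error caused by $M$-point coresets, and the resulting smallest $M$ for which $\mathcal K_T=\tilde O(1/N)$. Each entry is proved as an upper and a lower bound, matching up to logarithmic factors.

| Loss | Unbiased coresets | Arbitrary coresets |
|---|---|---|
| Lipschitz derivative, as in Chen et al. (2026a) | error $M^{-2}$, size $N^{1/2}$ | error $M^{-3}$, size $N^{1/3}$ |
| Bounded fourth derivative as well | error $M^{-4}$, size $N^{1/4}$ | error $M^{-6}$, size $N^{1/6}$ |

All four upper bounds are attained by equally weighted coresets drawn from the current particles. The size $N^{1/3}$ is also attained by a simple algorithm that moves the points slightly before thinning them, and whose total cost per iteration is $O(N^{4/3})$. When $F_0$ has a pairwise term, the upper bounds need a mild additional smoothness condition on that term.

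The exponents have a common explanation. The drift is nonlinear in the coreset, so an unbiased coreset produces a biased potential. If this bias has height $\eta$, the error is $\eta^2$. Since $F_0$ is convex, a rule can counter the bias by taking coreset mass away from the region where the potential is too high. It cannot take away more mass than the region contains. A bias of height $\eta$ can therefore survive on a set of mass $\eta$, and the error becomes $\eta^3$.

**Notations:** We write $\mu f=\int f\,\mathrm d\mu$, also for vector-valued $f$, and $\|v\|_\mu^2=\int\|v\|^2\mathrm d\mu$. The empirical measure of a configuration $\mathscr X=(x^{(i)})_{i\le N}$ is $\mu_{\mathscr X}$. The reproducing kernel Hilbert space of a kernel $k$ is $\mathcal H_k$, and $\tilde O$ hides logarithmic factors. We set $\varepsilon_m=\log(2m)/m$ and $\varepsilon=\varepsilon_M$.

## 2. Background

We work with the functionals studied by Chen et al. (2026a),

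$$
F_0(\mu)=\mathbb E_{u\sim\rho}\big[R\big(\mu\,q_1(u,\cdot)\big)\big]+\frac12\iint q_2(x,x')\,\mathrm d\mu(x)\,\mathrm d\mu(x'),
\tag{2}
$$

where the loss $R$ is convex and $q_2$ is a symmetric positive semi-definite kernel.

**Mean-Field Langevin Dynamics.** The first variation of $F_0$ and the associated drift are

$$
F_0'[\mu](x)=\mathbb E_{u}\big[R'\big(\mu\,q_1(u,\cdot)\big)\,q_1(u,x)\big]+\mu\,q_2(x,\cdot),\qquad b_\mu=\nabla F_0'[\mu].
$$

The minimizer satisfies $\pi\propto\exp\{-(F_0'[\pi]+\zeta\|x\|^2/2)/\sigma\}$ (Hu et al., 2021). Starting from i.i.d. particles with law $\mu_0\in\mathcal P_2(\mathbb R^d)$, we consider updates

$$
x^{(i)}_{t+1}=x^{(i)}_t-\gamma\big\{b_{\nu^{(i)}_t}(x^{(i)}_t)+\zeta x^{(i)}_t\big\}+\sqrt{2\sigma\gamma}\,\xi^{(i)}_t,
\tag{3}
$$

where the $\xi_t^{(i)}$ are fresh standard Gaussian vectors. Ordinary MFLD takes $\nu_t^{(i)}=\mu_{\mathscr X_t}$. We use the cost model of Chen et al. (2026a), in which evaluating $b_\nu$ at one point costs the number of atoms of $\nu$.

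**Kernel Thinning.** The algorithm kt-split-Compress (Dwivedi and Mackey, 2024; Shetty et al., 2022) selects $m$ of $m^2$ input points by repeated halving. Each halving step treats its two halves symmetrically.

Fix a kernel $k$ with $\kappa=\sup_xk(x,x)<\infty$. For a probability measure $\lambda$ and a power of two $m\ge2$, define a random measure $\mathsf T_m(\lambda)$ as follows. Draw $m^2$ independent points from $\lambda$, run kt-split-Compress with oversampling parameter $0$ and failure probability $m^{-4}$, and return the empirical measure of the output.

**Proposition 2.1** (from Example 3 of Shetty et al., 2022; see Appendix A.1). *Computing $\nu=\mathsf T_m(\lambda)$ takes $O(m^2\log m)$ kernel evaluations, and $\mathbb E\nu=\lambda$. There is $C=C(\kappa)$ such that, for $\|f\|_{\mathcal H_k}\le1$ and $t>0$,*

$$
\mathbb P\big(|(\nu-\lambda)f|>Ct\,\varepsilon_m\big)\le4e^{-t^2}+m^{-4},\qquad \mathbb E|(\nu-\lambda)f|^4\le C\varepsilon_m^4 .
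$$

**Related Work.** Suzuki et al. (2023) analyze MFLD with stochastic gradients. For pairwise forces, the random batch method (Jin et al., 2020) has an unbiased drift, and Huang et al. (2024) bound its error by $O(\gamma^2+1/N)$ for a fixed batch size under a confinement condition. Nonlinear dependence on the measure is known to restrict the batch size in such analyses (Guo et al., 2023). We know of no earlier lower bound that covers all ways of choosing the batch.

Two recent works are close in spirit to our upper bounds. Chen et al. (2026b) move points to a stationary configuration of the maximum mean discrepancy, and show that integration errors then vanish faster than the discrepancy. For smooth losses, Sharrock et al. (2026) correct the $m$-particle Gibbs measure by a determinant or by reweighting, which improves the relative entropy error of one marginal from $m^{-2}$ to $m^{-4}$. Neither work studies the size of the coreset in (3).

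## 3. Optimal Coresets for Thinned MFLD

**Definition 3.1.** An *$M$-point scheme* is a process (3) in which each $\nu_t^{(i)}$ is a probability measure with at most $M$ atoms. Its atoms and weights may depend on $i$, on the whole past, on additional randomness and on the problem itself. The scheme is *unbiased* if $\mathbb E[\nu_t^{(i)}\mid\mathscr X_t]=\mu_{\mathscr X_t}$ for all $i$ and $t$.

KT-MFLD and uniform subsampling are unbiased $M$-point schemes. The random batch method with batch size $M$ is also an $M$-point scheme.

For the upper bounds we use three rules. Each maps the current empirical measure $\mu$ to one equally weighted coreset $\nu$, which all particles share.

*Plain thinning.* Return $\nu=\mathsf T_M(\mu)$. This rule is unbiased.

*Reweighted thinning.* For a probability vector $w$, let $\mu_w=\sum_iw_i\delta_{x^{(i)}}$ and $V_w=\mathbb EF_0'[\mathsf T_M(\mu_w)]-F_0'[\mu]$. Choose $w$ such that

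$$
\mu_wV_w<\min_iV_w(x^{(i)})+M^{-4},
\tag{4}
$$

and return $\nu=\mathsf T_M(\mu_w)$. Such a $w$ exists by a fixed point argument (Appendix A.6). The coreset consists of current particles, possibly repeated.

*Displaced thinning.* This rule uses a constant step size $h$, specified below.

1. Draw anchors $y_1,\dots,y_n$ independently from $\mu$, where $n=M^2$.
2. Independently draw $\tilde\mu=\mathsf T_m(\mu)$, where $m$ is the least power of two with $m\ge M^{3/2}$. Store the vectors $b_{\tilde\mu}(y_j)$.
3. Set $v_0=0\in(\mathbb R^d)^n$. For $s=0,\dots,M-1$, compute
$$
\begin{aligned}
\lambda_s&=\frac1n\sum_{j=1}^n\delta_{y_j+v_{s,j}}, & \nu_s&=\mathsf T_M(\lambda_s),\\
D_{s,j}&=b_{\nu_s}(y_j)-b_{\tilde\mu}(y_j), & v_{s+1}&=\Pi(v_s-hD_s),
\end{aligned}
$$
where $\Pi$ is the projection onto the ball $\{v:\frac1n\sum_j\|v_j\|^2\le\varepsilon\}$.
4. Return $\nu_S$, with $S$ uniform on $\{0,\dots,M-1\}$.

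Step 2 costs $O(M^{7/2})$ and each round of Step 3 costs $O(M^3)$. One iteration of (3) with displaced thinning therefore costs $O(NM+M^4)$.

**Assumption 3.2** (Assumptions 3.1 and 3.2 of Chen et al., 2026a). The functions $q_1(u,\cdot)$ and $q_2(\cdot,x')$, their gradients and their Hessians are uniformly bounded. The loss $R$ is convex and $R'$ is $L$-Lipschitz, where we take $L\ge1$. The kernel $k$ is bounded, and $\|q_1(u,\cdot)\|_{\mathcal H_k}$ and $\|\nabla_1q_2(x,\cdot)\|_{\mathcal H_k^d}$ are uniformly bounded.

**Assumption 3.3.** The functions in the unit ball of $\mathcal H_{q_2}$ are twice differentiable, with uniformly bounded gradients and Hessians.

**Assumption 3.4** (Smooth loss; used only where stated). $R$ has a bounded fourth derivative.

Assumption 3.3 is our addition. It is vacuous when $q_2=0$, as for mean-field networks. It also holds if $q_2$ has bounded continuous mixed derivatives up to order two in each argument (Steinwart and Christmann, 2008, Corollary 4.36). This covers Gaussian kernels and Matérn kernels of order at least $5/2$. In displaced thinning we take $h=1/(6LQ^2)$, where $Q$ is the common bound on values and derivatives in (A.1).

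**Theorem 3.5** (Lower bounds). *Let $d=5$ and $\sigma=\zeta=1$. The problems below have $q_2=0$ and $\pi=\mathcal N(0,I_5)$, and they satisfy Assumptions 3.2 and 3.3 with absolute constants. The bounds hold, with an absolute $c>0$, for every $N\ge1$, every $\gamma\in(0,1]$ and every $\mu_0$.*

*(a) For each $M$ there is a problem on which every unbiased $M$-point scheme satisfies*
$$\limsup_{T\to\infty}\mathcal K_T\ge cM^{-2}.$$

*(b) For each $M$ there is a problem on which every $M$-point scheme satisfies*
$$\liminf_{T\to\infty}\mathcal K_T\ge cM^{-3}/\log(2M).$$

*(c) There are also problems satisfying Assumption 3.4 with an absolute constant for which (a) holds with $M^{-4}$ in place of $M^{-2}$, and (b) holds with $M^{-6}$ in place of $M^{-3}$.*

*(d) There is a single problem on which, for all $M$, every $M$-point scheme satisfies $\liminf_T\mathcal K_T\ge cM^{-3}/\log^9(2M)$.*

**Theorem 3.6** (Upper bounds). *Suppose Assumptions 3.2 and 3.3 hold, $\mathrm{KL}(\mu_0\|\pi)<\infty$, $\gamma\le1\wedge\frac1{2\zeta}$, and $M\ge2$ is a power of two. Put $\eta=\varepsilon$, or $\eta=\log^3(2M)/M^2$ if Assumption 3.4 also holds. Then for all $N$ and $T$,*

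$$
\mathcal K_T\le C\Big(e^{-c\gamma T}+\gamma+\frac1N+\mathrm{Err}\Big),\qquad
\mathrm{Err}=\begin{cases}\eta^2+\gamma N\varepsilon^4&\text{for plain thinning},\\[2pt]
\eta^3\sqrt{\log(2M)}+\gamma N\varepsilon^4&\text{for reweighted thinning},\\[2pt]
(1+\gamma N)\,\varepsilon^3&\text{for displaced thinning}.\end{cases}
$$

*The constants $c,C>0$ depend only on $d,\sigma,\zeta,\mu_0,R'(0)$ and the constants in the assumptions.*

The proofs are in Appendices A.2 and A.3.

To compare with KT-MFLD, take $\gamma\asymp1/N$ and let $T$ be a sufficiently large multiple of $N\log N$. Up to logarithms, these are the choices required by Theorem 3.3 of Chen et al. (2026a). Displaced thinning with $M\asymp N^{1/3}$ then gives

$$
\mathcal K_T=O\big(N^{-1}\log^3N\big)\qquad\text{at cost }O(N^{4/3})\text{ per iteration}.
$$

This is the error bound that KT-MFLD reaches at cost $O(N^{3/2})$. Taking $M\asymp N^{1/3}\log N$ gives $\mathcal K_T=O(1/N)$. In the other direction, by Theorem 3.5(b), no scheme with $M=O(N^{a})$ and $a<1/3$ can guarantee error $\tilde O(1/N)$, however small its step size and however long it runs.

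The other entries of the table follow in the same way. The step size $\gamma\asymp1/N$ suffices for all of them except $N^{1/6}$, for which we take $\gamma\asymp N^{-4/3}$.

**Remark 3.7** (Quadratic losses). If $R$ is quadratic, then $b_\nu$ is affine in $\nu$, so plain thinning has an unbiased drift. Proposition A.2 then gives $\mathrm{Err}=\gamma N\varepsilon^4$, which vanishes with the step size for any fixed $M$. The lower bounds therefore require a non-quadratic loss. We use the squared hinge loss and an exponential loss.

## 4. Conclusions, Limitations & Future Work

On the class of problems for which KT-MFLD was analyzed, square-root coresets are necessary for unbiased thinning. Once bias is allowed, cube-root coresets are necessary and, under Assumption 3.3, sufficient.

These are worst-case results, and we report no experiments. The lower bounds concern schemes that insert a sparse probability measure into the drift. They do not cover signed combinations of several drifts, as in multilevel debiasing (Blanchet et al., 2017), or the caching of network outputs in Remark C.1 of Chen et al. (2026a). Our constants involve a log-Sobolev constant, and we have not optimized the dependence on $\gamma$. We make no claim about the cost of solving (4), so an efficient rule of size $N^{1/6}$ for smooth losses remains to be found. The optimal sizes in dimensions $d\le4$ are also open.

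---

# Supplementary Material

## A. Proofs

Appendices A.1–A.3 prove the results of the main text from four propositions, which are proved in Appendices A.4–A.7. Two auxiliary lemmas are in Appendix A.8. The constants $c,C$ may change from line to line. They are absolute in Appendices A.2 and A.4, and elsewhere they have the dependence stated in Theorem 3.6. For the standard functional inequalities that we invoke by name, see Bakry et al. (2014).

**Additional Notation.** Let $\mathcal G=L^2(\rho)\oplus\mathcal H_{q_2}$, and define

$$
\Phi(x)=(\Phi_1(x),\Phi_2(x))=\big(q_1(\cdot,x),\,q_2(\cdot,x)\big),\qquad G(a_1,a_2)=\mathbb E_uR(a_1(u))+\tfrac12\|a_2\|^2 .
$$

Then $F_0(\mu)=G(\mu\Phi)$ and $\nabla G(a)=(R'\circ a_1,a_2)$. For $\theta\in\mathcal G$, put $f_\theta(x)=\langle\theta,\Phi(x)\rangle$, so that $F_0'[\mu]=f_{\nabla G(\mu\Phi)}$. Assumptions 3.2 and 3.3 give a constant $Q>0$ such that

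$$
|f_\theta(x)|,\quad \|\nabla f_\theta(x)\|,\quad \|\nabla^2f_\theta(x)\|_{\rm op}\ \le\ Q\|\theta\|.
\tag{A.1}
$$

Since $G$ is convex and $\nabla G$ is $L$-Lipschitz,

$$
\langle\nabla G(a)-\nabla G(a'),a-a'\rangle\ge\tfrac1L\|\nabla G(a)-\nabla G(a')\|^2 .
\tag{A.2}
$$

For $\nu=\mathsf T_m(\lambda)$ and any fixed $x$,

$$
\mathbb E\|(\nu-\lambda)\Phi_1\|^4+\mathbb E\|(\nu-\lambda)\nabla_1q_2(x,\cdot)\|^4+\mathbb E\|b_\nu(x)-b_\lambda(x)\|^4\le C\varepsilon_m^4 .
\tag{A.3}
$$

The first two bounds follow from Proposition 2.1, using Jensen's inequality in $u$ and a sum over coordinates respectively. The third norm is at most $LQ$ times the first norm, plus the second.

### A.1 Proof of Proposition 2.1

Example 3 of Shetty et al. (2022) gives the running time. It also shows that, for $m^2$ input points and failure probability $\delta$, there is an event of probability at least $1-\delta/2$ on which the integration error of $f$ relative to the input is sub-Gaussian with parameter at most

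$$
\frac{2}{\sqrt3\,m}\sqrt{\kappa\,\log_2(m)\,\log\big(6m\log_2(m)/\delta\big)} .
$$

For $\delta=m^{-4}$ this is at most $C\varepsilon_m$. Since $|f|\le\sqrt\kappa$, Hoeffding's inequality controls the error of the $m^2$ independent draws, and the tail bound follows. Integrating the tail bound over errors up to $2\sqrt\kappa$ gives the fourth moment. Finally, each halving step keeps each of its input points with probability $1/2$, so $\mathbb E\nu=\lambda$. ∎

### A.2 Proof of Theorem 3.5

We use a family of functions that no $M$-point measure integrates well. The loss turns this integration error into a force of fixed sign on a separate coordinate. The family is the classical one of randomly signed bumps (Bakhvalov, 1959).

**The problems.** Write $x=(z,y)\in\mathbb R\times\mathbb R^4$ and $\pi=\mathcal N(0,I_5)$. Let $m=\lceil(2M)^{1/4}\rceil$ and $n=m^4$, so that $2M\le n\le32M$. Split $[0,1]^4$ into $n$ equal cubes with lower corners $y_1,\dots,y_n$.

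Fix a nonzero $\varphi\in C_c^\infty((0,1)^4)$ with $0\le\varphi\le1$, whose gradient and Hessian have norm at most one. For $u$ uniform on $\{-1,1\}^n$, set

$$
\varphi_j(y)=\varphi(m(y-y_j)),\qquad h_u=n^{-1/2}\sum_{j=1}^nu_j\varphi_j .
$$

The bumps have disjoint supports and $m^2=n^{1/2}$. Hence $h_u$ and its first two derivatives are bounded by one.

Let $g:\mathbb R\to\mathbb R$ be nondecreasing with $|g|,|g'|,|g''|\le1$. It will be chosen below. Define $q_2=0$ and

$$
q_1(u,x)=h_u(y)+g(z)-\pi(h_u+g),\qquad k(x,x')=1+g(z)g(z')+\sum_j\varphi_j(y)\varphi_j(y').
$$

Then $|q_1|\le4$ and $k(x,x)\le3$. Reading off the coefficients of $q_1(u,\cdot)$ in the features $1,g,\varphi_1,\dots,\varphi_n$ gives $\|q_1(u,\cdot)\|^2_{\mathcal H_k}\le6$.

For parts (a), (b) and (d), take $R(r)=\max(r,0)^2$. For part (c), take $R(r)=e^r-1-r$ on $[-4,4]$, extended to a smooth convex function whose second derivative has compact support. The required assumptions hold with absolute constants.

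For both losses, $F_0\ge0=F_0(\pi)$. The Gaussian $\pi$ also minimizes the remaining terms of (1), so it is the minimizer of $\mathscr F$.

**The key inequality.** The $z$-component of $b_\nu(x)$ is $\beta(\nu)g'(z)$, where

$$
\beta(\nu)=\mathbb E_uR'(Z_u+s),\qquad Z_u=(\nu-\pi)h_u,\qquad s=(\nu-\pi)g .
$$

If $\nu$ has at most $M$ atoms, then $\nu\varphi_j=0$ for at least $n/2$ indices $j$. Also $\pi\varphi_j\ge c/n$ for every $j$. Therefore

$$
\mathbb E_uZ_u^2=\frac1n\sum_j\big((\nu-\pi)\varphi_j\big)^2\ge cM^{-2}.
$$

Khintchine's inequality gives $\mathbb E_u|Z_u|\ge c/M$. Since $Z_u$ is symmetric, the squared hinge loss satisfies

$$\beta(\nu)=s+\mathbb E_u|Z_u+s|\ge s+\mathbb E_u|Z_u|,$$

and the exponential loss satisfies

$$\beta(\nu)=e^s\,\mathbb E_u\cosh Z_u-1\ge s+\log\big(1+\tfrac12\mathbb E_uZ_u^2\big).$$

Thus, for every probability measure $\nu$ with at most $M$ atoms,

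$$
\beta(\nu)\ge(\nu-\pi)g+\eta_0 .
\tag{A.4}
$$

Here $\eta_0=c_1/M$ for the squared hinge loss and $\eta_0=c_1/M^2$ for the exponential loss, with an absolute $c_1\in(0,1/4]$. We prove (a) and (b) in terms of $\eta_0$, which proves (c) at the same time.

**Unbiased schemes.** Take $g=\tanh$, so that $\pi g=0$. Let $\bar z$ denote the average $z$-coordinate of a configuration, and put

$$
H(\mathscr X)=\bar z+(\mu_{\mathscr X}g+\eta_0)\,\mu_{\mathscr X}g' .
$$

By (3), (A.4), the positivity of $g'$ and unbiasedness,

$$
\mathbb E\bar z_{t+1}-\mathbb E\bar z_t\le-\gamma\,\mathbb EH(\mathscr X_t).
$$

The sequence $\mathbb E\bar z_t$ is bounded, because $b_\nu$ is bounded and $\gamma\le1$. Hence $\liminf_t\mathbb EH(\mathscr X_t)\le0$.

Under $\pi^{\otimes N}$, the symmetry $\mathscr X\mapsto-\mathscr X$ shows that $H$ has mean $\eta_0\,\pi g'$. Moreover, $H$ is $4/\sqrt N$-Lipschitz. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian gives

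$$
\mathbb EH(\mathscr X_t)\ge\eta_0\,\pi g'-4\sqrt{2\mathcal K_t}.
$$

It follows that $\limsup_t\mathcal K_t\ge c\eta_0^2$.

**Arbitrary schemes.** A biased scheme can offset $\eta_0$ in (A.4) by making $\nu g$ smaller than $\pi g$. We prevent this by taking $g\ge0$ with $\pi g\le\eta_0/2$.

Fix a smooth function $\psi$ that vanishes on $(-\infty,0]$, has $\psi'>0$ on $(0,\infty)$, and satisfies $\psi,\psi',|\psi''|\le1$. For $a\ge1$, let

$$
g_a(z)=a^{-2}\psi(a(z-a)).
$$

Write $\phi$ for the standard normal density. The next result is proved in Appendix A.4.

**Proposition A.1.** *Let $a\ge1$ and $\beta,\gamma\in(0,1]$. Let $(\xi_t)$ be i.i.d. standard normal and independent of $z_0$. If, for all $t$,*

$$z_{t+1}\le(1-\gamma)z_t-\gamma\beta g_a'(z_t)+\sqrt{2\gamma}\,\xi_t,$$

*then $\liminf_T\mathrm{KL}(\mathrm{Law}(z_T)\,\|\,\mathcal N(0,1))\ge c\beta^2\phi(a)/a^5$.*

Choose $a\ge1$ with $\phi(a)/a^3=\eta_0/2$. This is possible because $\phi(1)>1/8$, and it gives $a^2\le2\log(2/\eta_0)$. Take $g=g_a$. The Gaussian tail bound gives $\pi g\le\phi(a)/a^3=\eta_0/2$.

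Since $\nu g\ge0$, inequality (A.4) now shows that $\beta(\nu)\ge\eta_0/2$ for every $M$-point measure. So the $z$-coordinate of each particle satisfies Proposition A.1 with $\beta=\eta_0/2$. Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. Hence

$$
\liminf_T\mathcal K_T\ge c\,\eta_0^3/\log(2/\eta_0).
$$

**A single problem.** Let $q_1^{(\ell)},k^{(\ell)},g^{(\ell)},\beta^{(\ell)}$ denote the objects constructed for part (b) with $2^\ell$ atoms. Enlarge the latent variable to $(\ell,u)$, where $\ell\ge1$ has probability $1/(\ell(\ell+1))$, and set

$$
q_1((\ell,u),x)=\ell^{-1}q_1^{(\ell)}(u,x),\qquad k=\sum_{\ell\ge1}\ell^{-2}k^{(\ell)} .
$$

Then $k(x,x)\le5$, and the squared $\mathcal H_k$-norms of the features are still at most $6$. The derivative of the squared hinge loss is positively homogeneous, so the $z$-component of $b_\nu$ is

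$$
\sum_{\ell\ge1}\frac{\beta^{(\ell)}(\nu)\,(g^{(\ell)})'(z)}{\ell^3(\ell+1)} .
$$

Every term is nonnegative. Keep only the term $\ell=\lceil\log_2(2M)\rceil$. Proposition A.1 applies with $\beta\ge c/(\ell^4M)$ and $\phi(a)/a^5\ge c/(\ell M)$, which proves (d). ∎

### A.3 Proof of Theorem 3.6

Given $\mathscr X_t$, each of the three rules draws a shared coreset $\nu$ from finitely many possibilities. With $\mu=\mu_{\mathscr X_t}$, define the squared bias and the fourth moment of the drift error:

$$
\mathsf B_t=\mathbb E\big\|\mathbb E[b_\nu\mid\mathscr X_t]-b_\mu\big\|_\mu^2,\qquad \mathsf V_t=\mathbb E\|b_\nu-b_\mu\|_\mu^4 .
$$

**Proposition A.2** (One-step descent). *There are a constant $c_0\in(0,\zeta]$ and numbers $\mathcal E_t\ge\mathcal K_t$ such that $\mathcal E_0\le C$ and*

$$
\mathcal E_{t+1}\le(1-c_0\gamma)\,\mathcal E_t+C\gamma\big(N^{-1}+\gamma+\mathsf B_t+\gamma N\,\mathsf V_t\big).
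$$

**Proposition A.3** (Plain and reweighted thinning). *Both rules have $\mathsf V_t\le C\varepsilon^4$. Plain thinning has $\mathsf B_t\le C\eta^2$. Reweighted thinning has*

$$
\mathsf B_t\le C\sqrt{\log(2M)}\,\Big(\eta^3+\eta^2\sqrt{\mathcal K_t+N^{-1}}\Big).
$$

**Proposition A.4** (Displaced thinning). *Displaced thinning has $\mathsf B_t+\mathsf V_t\le C\varepsilon^3$.*

For plain and displaced thinning, insert these bounds into Proposition A.2 and iterate.

For reweighted thinning, note that $\eta\sqrt{\log(2M)}\le C$. By Young's inequality, for each $\iota>0$,

$$
\mathsf B_t\le\iota\,(\mathcal E_t+N^{-1})+C_\iota\,\eta^3\sqrt{\log(2M)} .
$$

For a small enough constant $\iota$, the term $\iota\mathcal E_t$ is absorbed by replacing $c_0$ with $c_0/2$. Iterating completes the proof. ∎

### A.4 Proof of Proposition A.1

Compare $z_t$ with the chain $o_0=z_0$, $o_{t+1}=(1-\gamma)o_t+\sqrt{2\gamma}\,\xi_t$. The gap $\Delta_t=o_t-z_t$ satisfies

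$$
\Delta_{t+1}\ge(1-\gamma)\Delta_t+\gamma\beta g_a'(z_t),
\tag{A.5}
$$

so $\Delta_t\ge0$. Also, $o_T$ converges in law to $\varsigma Z$, where $Z$ is standard normal and $\varsigma=(1-\gamma/2)^{-1/2}\in[1,1+\gamma]$. Let $c_2\le1/100$ be a small absolute constant, fixed below.

**Case 1: $\gamma\ge c_2\beta/a^4$.** Here the discretization error is already large enough. We have

$$
\liminf_T\mathbb P(z_T\le-1)\ge\mathbb P(\varsigma Z\le-1)\ge\mathbb P(Z\le-1)+\phi(1)\gamma/4 .
$$

Pinsker's inequality gives the lower bound $c\gamma^2\ge c\beta^2/a^8$. This suffices because $a^3\phi(a)\le1$.

**Case 2: $\gamma<c_2\beta/a^4$.** Put $f=a^2g_a$ and $p=\phi(a)/a$. Then $0\le f\le1$ and $\mathbb Ef(Z)\le p$. Let $\ell=\lfloor1/(100a^2\gamma)\rfloor$, so that

$$\frac1{200a^2}\le\gamma\ell\le\frac1{100a^2},\qquad(1-\gamma)^\ell\ge\frac12 .$$

Let $A$ be the event that both of the following hold:

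- $o_{T-\ell}\in[a+3/a,\ a+4/a]$;
- all partial sums of $\sqrt{2\gamma}\,\xi_{T-\ell},\dots,\sqrt{2\gamma}\,\xi_{T-1}$ have modulus at most $1/(2a)$.

The two conditions are independent. The first has limiting probability at least $cp$. By Kolmogorov's maximal inequality, the second has probability at least $1-8a^2\gamma\ell\ge0.9$. So $\mathbb P(A)\ge cp$ for large $T$.

On $A$, induction gives $|o_t-o_{T-\ell}|\le1/(2a)+6a\gamma\ell\le1/a$ for $T-\ell\le t\le T$. Thus $o_t\in[a+2/a,\ a+5/a]$ throughout this window.

If $\Delta_t\ge1/a$ at some time in the window, then (A.5) gives $\Delta_T\ge1/(2a)$. Otherwise $z_t$ stays in $[a+1/a,\ a+5/a]$, where $g_a'\ge c/a$, and (A.5) gives $\Delta_T\ge c\gamma\ell\beta/a\ge c\beta/a^3$. Since $f'\ge ca$ on this last interval, in both cases

$$
f(o_T)-f(z_T)\ge ca\min(\Delta_T,1/a)\ge c\beta/a^2\qquad\text{on }A .
$$

Outside $A$ we still have $f(o_T)\ge f(z_T)$. Hence

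$$
\limsup_T\mathbb Ef(z_T)\le\mathbb Ef(\varsigma Z)-c_3\,p\beta/a^2,
$$

with $c_3>0$ independent of $c_2$.

The function $f$ is $a$-Lipschitz and vanishes below $a$, so

$$
\mathbb Ef(\varsigma Z)-\mathbb Ef(Z)\le a\gamma\,\mathbb E\big[Z\mathbf 1\{Z>a/\varsigma\}\big]=a\gamma\,\phi(a)\,e^{\gamma a^2/4}\le2c_2\,p\beta/a^2 .
$$

Choose $c_2\le c_3/4$. Then $\limsup_T\mathbb Ef(z_T)\le\mathbb Ef(Z)-c_3p\beta/(2a^2)$.

For $r\le r'$, the relative entropy of Bernoulli$(r)$ with respect to Bernoulli$(r')$ is at least $(r'-r)^2/(2r')$. Apply the data processing inequality to the channel $z\mapsto\mathrm{Bernoulli}(f(z))$. This gives the lower bound $cp\beta^2/a^4=c\beta^2\phi(a)/a^5$. ∎

### A.5 Proof of Proposition A.2

For a configuration $\mathscr X$, define

$$
U(\mathscr X)=\frac N\sigma\Big\{G(\mu_{\mathscr X}\Phi)-G(\pi\Phi)-\big\langle\nabla G(\pi\Phi),(\mu_{\mathscr X}-\pi)\Phi\big\rangle\Big\}\in[0,CN].
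$$

Let $P\propto e^{-U}\pi^{\otimes N}$. Then $-\sigma\nabla\log P=\mathbf b$, where $\mathbf b(\mathscr X)=(b_{\mu_{\mathscr X}}(x^{(i)})+\zeta x^{(i)})_{i\le N}$. By (A.1), $\mathbf b$ is $C$-Lipschitz on $\mathbb R^{Nd}$.

Put $\mathcal E(p)=\mathrm{KL}(p\|\pi^{\otimes N})+pU$. This differs from $\mathrm{KL}(p\|P)$ by a constant. We take $\mathcal E_t=\mathcal E(\mu_t^{(N)})/N$, so that $\mathcal E_t\ge\mathcal K_t$ and $\mathcal E_0\le C$.

**Step 1: a defective log-Sobolev inequality.** Let $I$ denote relative Fisher information. We claim that, for some $\alpha\in(0,\zeta/\sigma]$ independent of $N$,

$$
\mathcal E(p)\le\frac1{2\alpha}I(p\|P)+\frac{2LQ^2}{\sigma}.
\tag{A.6}
$$

Inequalities of this kind are due to Chen et al. (2022) and Nitanda et al. (2025). We include a proof for our setting.

Let $p_i$ and $P_i$ be the conditional laws of $x^{(i)}$ given the other particles. The log-density of $P_i$ relative to $\mathcal N(0,\frac\sigma\zeta I_d)$ has oscillation at most $C$. The Holley–Stroock principle gives

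$$I(p\|P)\ge2\alpha\sum_i\mathbb E_p\mathrm{KL}(p_i\|P_i).$$

Let $\theta=\nabla G(\mu_{\mathscr X}\Phi)-\nabla G(\pi\Phi)$, and let $\mathscr X^{i\to y}$ be $\mathscr X$ with $x^{(i)}$ replaced by $y$. By Jensen's inequality and the smoothness of $G$,

$$
\log\frac{\mathrm dP_i}{\mathrm d\pi}(x^{(i)})\le\int\{U(\mathscr X^{i\to y})-U(\mathscr X)\}\,\mathrm d\pi(y)\le\frac1\sigma\langle\theta,\pi\Phi-\Phi(x^{(i)})\rangle+\frac{2LQ^2}{\sigma N}.
$$

By convexity of $G$, the sum over $i$ is at most $-U+2LQ^2/\sigma$. Tensorization of entropy gives $\sum_i\mathbb E_p\mathrm{KL}(p_i\|\pi)\ge\mathrm{KL}(p\|\pi^{\otimes N})$. Together these prove (A.6).

**Step 2: interpolation.** Write $X=\mathscr X_t$ and $\omega=(b_\nu(x_t^{(i)})-b_\mu(x_t^{(i)}))_{i\le N}$, and let $\bar\omega=\mathbb E[\omega\mid X]$. For $0\le r\le\gamma$, let $p_r$ be the law of

$$
Y_r=X-r\{\mathbf b(X)+\omega\}+\sqrt{2\sigma}\,W_r,
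$$

where $W$ is an independent Brownian motion. Then $p_0=\mu_t^{(N)}$ and $p_\gamma=\mu_{t+1}^{(N)}$.

As in Vempala and Wibisono (2019), $p_r$ solves the Fokker–Planck equation with drift $-\mathbb E[\mathbf b(X)+\omega\mid Y_r=\cdot\,]$. The chain rule and Young's inequality give, for almost every $r$,

$$
\frac{\mathrm d}{\mathrm dr}\mathcal E(p_r)\le-\frac\sigma2I(p_r\|P)+\frac1{2\sigma}\mathbb E\big\|\mathbb E[\mathbf b(X)-\mathbf b(Y_r)+\omega\mid Y_r]\big\|^2 .
\tag{A.7}
$$

This requires no continuity of the thinning rule. For $r>0$, the law $p_r$ is a Gaussian convolution with finite second moment and Fisher information at most $Nd/(2\sigma r)$. So the chain rule applies on $(0,\gamma]$ (Ambrosio et al., 2008, Theorem 8.3.1 and Section 10.1.2).

To treat $r\downarrow0$, write $Y_r=(1-r\zeta)X+Z_r$. Since $b_\nu$ is bounded, the mutual information of $X$ and $Z_r$ is at most $CNr$. Therefore $\mathrm{Ent}(Y_r)\ge\mathrm{Ent}(Y_r\mid Z_r)\ge\mathrm{Ent}(X)-CNr$. As $Y_r\to X$ in $L^2$, we get $\limsup_{r\downarrow0}\mathcal E(p_r)\le\mathcal E(p_0)$.

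**Step 3: the error term.** Unrolling (3) writes $x_t^{(i)}$ as the sum of $(1-\gamma\zeta)^tx_0^{(i)}$, a vector of norm at most $C$, and a centered Gaussian with covariance at most $\frac{2\sigma}\zeta I_d$. So $\mathbb E\|X\|^2\le CN$, and

$$\mathbb E\|\mathbf b(X)-\mathbf b(Y_r)\|^2\le CN\gamma .$$

By definition, $\mathbb E\|\bar\omega\|^2=N\mathsf B_t$.

Given $X$, observing $Y_r$ is equivalent to observing $\frac r{2\sigma}(\omega-\bar\omega)$ plus independent Gaussian noise of variance $\frac r{2\sigma}$ in each coordinate. Jensen's inequality and Lemma A.6 give

$$
\mathbb E\big\|\mathbb E[\omega-\bar\omega\mid Y_r]\big\|^2\le\mathbb E\big\|\mathbb E[\omega-\bar\omega\mid X,Y_r]\big\|^2\le\frac r{2\sigma}\,\mathbb E\|\omega-\bar\omega\|^4\le C\gamma N^2\mathsf V_t .
$$

Substituting these three bounds and (A.6) into (A.7) yields

$$
\frac{\mathrm d}{\mathrm dr}\mathcal E(p_r)\le-\alpha\sigma\,\mathcal E(p_r)+C\big(1+N\gamma+N\mathsf B_t+\gamma N^2\mathsf V_t\big).
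$$

Since $\alpha\sigma\gamma\le1/2$, Grönwall's inequality proves the proposition with $c_0=\alpha\sigma/2$. ∎

### A.6 Proof of Proposition A.3

Fix $\mathscr X_t$ and let $\theta(w)=\mathbb E\nabla G(\mathsf T_M(\mu_w)\Phi)-\nabla G(\mu\Phi)$. Then $V_w=f_{\theta(w)}$, and the coreset $\mathsf T_M(\mu_w)$ has drift bias $\nabla V_w$.

For plain thinning we have $\mu_w=\mu$. Lemma A.5 gives $\|\theta(w)\|\le C\eta$, so $\mathsf B_t\le C\eta^2$.

**Step 1: existence of the weights.** Conditioning on the indices of the $M^2$ draws shows that $\theta(w)$ is a polynomial in $w$. Map $w$ to the set of probability vectors supported on $\arg\min_iV_w(x^{(i)})$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem.

The fixed point satisfies (4). By continuity, so does some rational probability vector. Taking the first such vector in a fixed enumeration makes the rule measurable.

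**Step 2: the bias is small on average.** Let $w$ satisfy (4). Put $\theta=\theta(w)$, $c_*=\min_if_\theta(x^{(i)})$ and $f=f_\theta-c_*$. Then $f\ge0$ at every particle. By Lemma A.5,

$$
0\le\mu f=\mu_wf-\langle\theta,(\mu_w-\mu)\Phi\rangle\le M^{-4}+C\eta^2-\frac{\|\theta\|^2}{4L}.
$$

Since $M^{-4}\le\eta^2$, we obtain

$$
\|\theta\|+|c_*|\le C\eta,\qquad \mu|f|\le C\eta^2 .
\tag{A.8}
$$

For both rules, $b_\nu-b_\mu=(b_\nu-\mathbb Eb_\nu)+\nabla f_\theta$ with $\|\theta\|\le C\eta\le C\varepsilon$. So (A.3) gives $\mathsf V_t\le C\varepsilon^4$.

**Step 3: from the potential to its gradient.** We integrate by parts under $\pi$, and then compare $\pi$ with $\mu$.

The density of $\pi$ is at most a constant times a Gaussian density, and $\|\nabla\log\pi(x)\|\le C(1+\|x\|)$. Choose $\varrho=C\sqrt{\log(2M)}\ge1$ such that $\pi(\|x\|>\varrho)\le M^{-2}\le\eta$. Let $\chi$ be a smooth function with values in $[0,1]$ and $\|\nabla\chi\|\le1$, equal to one for $\|x\|\le\varrho$ and to zero for $\|x\|\ge\varrho+2$. Define

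$$
\mathcal Af=\pi^{-1}\nabla\cdot(\chi\pi\nabla f),\qquad H=\|\nabla f\|^2+f\,\mathcal Af .
$$

By (A.1), $|\mathcal Af_{\theta'}|\le C\varrho\|\theta'\|$ for every $\theta'\in\mathcal G$. Integration by parts gives

$$
\pi H=\pi\big((1-\chi)\|\nabla f\|^2\big)\le C\eta^3 .
$$

For each $x$, the number $H(x)$ is a quadratic form in $(\theta,c_*)\in\mathcal G\oplus\mathbb R$. The form is given by an operator $\Xi(x)$ that does not depend on the particles. This operator is a sum of $d+1$ operators of rank at most one and norm at most $C\varrho$, so $\|\Xi(x)\|_{\rm HS}\le C\varrho$.

Put $\Gamma(\mathscr X)=\|(\mu_{\mathscr X}-\pi)\Xi\|_{\rm HS}$. By (A.8),

$$
\|\nabla f\|_\mu^2=\pi H+(\mu-\pi)H-\mu(f\mathcal Af)\le C\eta^2\,\Gamma(\mathscr X_t)+C\varrho\,\eta^3 .
\tag{A.9}
$$

Under $\pi^{\otimes N}$, the mean of $\Gamma$ is at most $C\varrho/\sqrt N$. Changing one particle changes $\Gamma$ by at most $C\varrho/N$. By the bounded differences inequality, $\Gamma$ is sub-Gaussian about its mean under $\pi^{\otimes N}$, with variance proxy $C\varrho^2/N$. The Donsker–Varadhan inequality then gives

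$$\mathbb E\,\Gamma(\mathscr X_t)\le C\varrho\sqrt{\mathcal K_t+N^{-1}}.$$

Taking expectations in (A.9) proves the bound on $\mathsf B_t$. ∎

### A.7 Proof of Proposition A.4

The rule runs online gradient descent in order to drive an average of vectors towards zero, as in the reduction of approachability to regret (Abernethy et al., 2011). The main point is that convexity of $F_0$ makes each new drift error nonnegatively correlated with the current displacement, up to an error of order $\varepsilon^2$.

Fix $\mu$. We regard vector fields as functions of the anchors, with inner product $\langle v,v'\rangle_Y=\frac1n\sum_j\langle v_j,v_j'\rangle$. A bar denotes the average over $s=0,\dots,M-1$. Define

$$
\begin{aligned}
a_s&=(\nu_s\Phi_1,\ \lambda_s\Phi_2), & \theta_s&=\nabla G(a_s)-\nabla G(\mu\Phi),\\
\omega_s(x)&=(\nu_s-\lambda_s)\nabla_1q_2(x,\cdot), & e&=b_\mu-b_{\tilde\mu}.
\end{aligned}
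$$

Then

$$
b_{\nu_s}-b_\mu=\nabla f_{\theta_s}+\omega_s,\qquad D_s=\nabla f_{\theta_s}+\omega_s+e .
$$

Given everything drawn before $\nu_s$, the field $\omega_s$ has mean zero. In particular, $\mathbb E\langle\omega_s,v_s\rangle_Y=0$, and the fields $\omega_s$ are orthogonal in expectation. By (A.3) and the choice of $m$,

$$
\mathbb E\|\omega_s\|_Y^2\le C\varepsilon^2,\qquad\mathbb E\|\bar\omega\|_Y^2\le C\varepsilon^2/M\le C\varepsilon^3,\qquad\mathbb E\|e\|_Y^2\le C\varepsilon_m^2\le C\varepsilon^3 .
\tag{A.10}
$$

**Step 1: convexity.** Since $\|v_s\|_Y^2\le\varepsilon$, Taylor's formula and (A.1) give

$$
\langle\nabla f_{\theta_s},v_s\rangle_Y\ge\langle\theta_s,(\lambda_s-\lambda_0)\Phi\rangle-\tfrac12Q\varepsilon\|\theta_s\| .
$$

Put

$$\tau_s=\|(\nu_s-\lambda_s)\Phi_1\|+\|(\lambda_0-\mu)\Phi\|+\tfrac12Q\varepsilon .$$

The middle term is the norm of an average of $M^2$ bounded, centered, independent vectors. Together with (A.3), this gives $\mathbb E\tau_s^4\le C\varepsilon^4$.

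The first two terms of $\tau_s$ bound the distance between $(\lambda_s-\lambda_0)\Phi$ and $a_s-\mu\Phi$. So (A.2) yields

$$
\langle\nabla f_{\theta_s},v_s\rangle_Y\ge\frac{\|\theta_s\|^2}L-\tau_s\|\theta_s\|\ge\frac{\|\theta_s\|^2}{2L}-\frac L2\tau_s^2 .
$$

By (A.10), $\mathbb E|\langle e,v_s\rangle_Y|\le C\varepsilon^2$. Therefore

$$
\mathbb E\langle D_s,v_s\rangle_Y\ge\frac1{2L}\mathbb E\|\theta_s\|^2-C\varepsilon^2,\qquad\mathbb E\|D_s\|_Y^2\le3Q^2\,\mathbb E\|\theta_s\|^2+C\varepsilon^2 .
\tag{A.11}
$$

**Step 2: regret.** For every $v$ with $\|v\|_Y^2\le\varepsilon$, projection gives $\|v_{s+1}-v\|_Y^2\le\|v_s-hD_s-v\|_Y^2$. Expand the square and sum over $s$, as in Zinkevich (2003). Choosing $v$ of norm $\sqrt\varepsilon$ in the direction of $-\bar D$ gives

$$
\sqrt\varepsilon\,\|\bar D\|_Y+\frac1M\sum_s\langle D_s,v_s\rangle_Y\le\frac\varepsilon{2hM}+\frac h{2M}\sum_s\|D_s\|_Y^2 .
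$$

Take expectations, and use (A.11), $h=1/(6LQ^2)$ and $1/M\le\varepsilon$. We obtain

$$
\sqrt\varepsilon\;\mathbb E\|\bar D\|_Y+\frac1{4LM}\sum_s\mathbb E\|\theta_s\|^2\le C\varepsilon^2 .
\tag{A.12}
$$

Combined with (A.10), this shows that

$$
\mathbb E\|\nabla f_{\bar\theta}\|_Y\le C\varepsilon^{3/2},\qquad\mathbb E\|\bar\theta\|^2\le C\varepsilon^2 .
$$

**Step 3: from the anchors to all particles.** Write $\|\nabla f_\theta(x)\|^2=\langle\theta,\Sigma(x)\theta\rangle$, where $\|\Sigma(x)\|_{\rm HS}\le Q^2\sqrt d$. Let $\Gamma=\|(\lambda_0-\mu)\Sigma\|_{\rm HS}$. The $M^2$ anchors are independent, so $\mathbb E\Gamma\le C/M\le C\varepsilon$.

For every $\theta$, we have $\|\nabla f_\theta\|_\mu\le\|\nabla f_\theta\|_Y+\|\theta\|\sqrt\Gamma$. Since $\mathbb Eb_{\nu_S}-b_\mu=\mathbb E\nabla f_{\bar\theta}$, the inequalities of Jensen and Cauchy–Schwarz give

$$
\|\mathbb Eb_{\nu_S}-b_\mu\|_\mu\le\mathbb E\|\nabla f_{\bar\theta}\|_Y+\big(\mathbb E\|\bar\theta\|^2\;\mathbb E\Gamma\big)^{1/2}\le C\varepsilon^{3/2}.
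$$

Thus $\mathsf B_t\le C\varepsilon^3$.

**Step 4: the fourth moment.** We have $\|\theta_s\|\le L\|a_s-\mu\Phi\|\le L(Q\sqrt\varepsilon+\tau_s)$. Considering which of the two summands is larger gives

$$\|\theta_s\|^4\le C\varepsilon\|\theta_s\|^2+C\tau_s^4 .$$

By (A.12), $\mathbb E\|\theta_S\|^4\le C\varepsilon^3$. By (A.3), $\mathbb E\|\omega_S\|_\mu^4\le C\varepsilon^4$. Hence $\mathsf V_t\le C\varepsilon^3$. ∎

### A.8 Auxiliary Lemmas

The first lemma says that (A.2) survives thinning, up to an additive error of order $\eta^2$.

**Lemma A.5.** *Let $\eta$ be as in Theorem 3.6. For probability measures $\lambda$ and $\mu$, the vector $\theta=\mathbb E\nabla G(\mathsf T_M(\lambda)\Phi)-\nabla G(\mu\Phi)$ satisfies*

$$
\langle\theta,(\lambda-\mu)\Phi\rangle\ge\frac{\|\theta\|^2}{4L}-C\eta^2 .
$$

*Proof.* By unbiasedness, the second component of $\theta$ equals $(\lambda-\mu)\Phi_2$. It therefore contributes its squared norm to the left side.

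For the first component, fix $u$ and put

$$
r=\mu q_1(u,\cdot),\qquad\Delta=(\lambda-\mu)q_1(u,\cdot),\qquad e=(\mathsf T_M(\lambda)-\lambda)q_1(u,\cdot).
$$

Let $D=R'(r+\Delta+e)-R'(r)$. All these quantities are bounded by $C$, and $\mathbb Ee=0$. It suffices to prove, uniformly in $u$, that

$$
\Delta\,\mathbb ED\ge\frac{(\mathbb ED)^2}{4L}-C\eta^2 .
\tag{A.13}
$$

Since $R'$ is nondecreasing and $L$-Lipschitz, $(\Delta+e)D\ge D^2/L$. So $\Delta D\ge D^2/(2L)-Le^2/2$. Taking expectations proves (A.13) for $\eta=\varepsilon$.

Now suppose that Assumption 3.4 holds. By Proposition 2.1, there is $\tau=C\varepsilon\sqrt{\log(2M)}\ge\varepsilon$ with $\mathbb P(|e|>\tau)\le5M^{-4}\le5\tau^4$. Here $\tau^4\le C\eta^2$.

Suppose first that $|\Delta|\ge\tau$. On the event $|e|\le\tau$, the number $\Delta+e$ lies between $0$ and $2\Delta$. Hence $\Delta D\ge\frac12(\Delta+e)D\ge D^2/(2L)$ on this event. The complementary event costs at most $C\tau^4$ in expectation, so (A.13) holds.

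Suppose next that $|\Delta|<\tau$. Write

$$\mathbb ED=\Delta R''(r_*)+J,\qquad J=\mathbb ER'(r+\Delta+e)-R'(r+\Delta),$$

where $r_*$ lies between $r$ and $r+\Delta$. The function $R''$ is nonnegative and has a bounded second derivative. The discriminant of its quadratic Taylor upper bound is therefore nonpositive, which gives $|R'''|^2\le CR''$. Expanding $J$ to second order and using $\mathbb Ee=0$, we find

$$
|J|\le C\tau^2|R'''(r+\Delta)|+C\tau^3\le C\tau^2\sqrt{R''(r_*)}+C\tau^3 .
$$

Consequently,

$$
\Delta\,\mathbb ED\ge\tfrac12\Delta^2R''(r_*)-C\tau^4,\qquad(\mathbb ED)^2\le2L\Delta^2R''(r_*)+C\tau^4 .
$$

These two bounds imply (A.13). ∎

The second lemma expresses the idea that centered drift noise is hidden by the Gaussian noise, which appears for stochastic gradient samplers in Das et al. (2023). Its proof is a standard filtering computation.

**Lemma A.6.** *Let $\omega$ be a centered random vector with finitely many values, let $B$ be an independent Brownian motion, and put $Z_r=r\omega+B_r$. Then $\mathbb E\|\mathbb E[\omega\mid Z_r]\|^2\le r\,\mathbb E\|\omega\|^4$.*

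*Proof.* Given $(Z_s)_{s\le r}$, the posterior weight of a value $w$ is proportional to $\mathbb P(\omega=w)\exp(\langle w,Z_r\rangle-r\|w\|^2/2)$. In particular, the posterior depends only on $Z_r$. Let $m_r$ and $\Sigma_r$ be its mean and covariance.

Itô's formula gives $\mathrm dm_r=\Sigma_r(\mathrm dZ_r-m_r\,\mathrm dr)$. By Lévy's characterization, $Z_r-\int_0^rm_s\,\mathrm ds$ is a Brownian motion in the filtration of $Z$. Since $m_0=0$,

$$
\mathbb E\|m_r\|^2=\int_0^r\mathbb E\|\Sigma_s\|_{\rm HS}^2\,\mathrm ds\le\int_0^r\mathbb E\Big[\big(\mathbb E[\|\omega\|^2\mid Z_s]\big)^2\Big]\mathrm ds\le r\,\mathbb E\|\omega\|^4 .\qquad∎
$$
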